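\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\fix}{\mathop{\mathbf{fix}}}
\newcommand{\vect}{\mathop{\mathbf{vec}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}{T_\theta}

\title{Near-Optimal Rates for Learning to Warm-Start\\ Quadratic Programs with a Fixed Constraint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned warm-starts spend offline data to save online iterations.
We determine the worst-case trade-off between the two, up to logarithmic factors, for Douglas-Rachford (DR) splitting on convex quadratic programs (QPs).
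We assume that the QPs share a constraint matrix, that they have uniformly bounded primal, dual, and slack solutions, and that their remaining data depend smoothly on $d\ge2$ parameters.
From $N$ solved problems, we build a warm-start whose expected fixed-point residual after $k$ iterations is
$O(\min\{N^{-1/d}k^{-1/4},\,k^{-1/2}\})$.
The bound holds for every parameter distribution, and it involves neither the size of the QP nor any condition number.
The warm-start is a convex combination of training solutions, and it comes with a certificate that bounds all residuals before the first iteration is run.
We prove a lower bound, matching up to logarithmic factors, for every learner that sees only solved problems and outputs warm-starts of norm at most $N$.
Data and iterations thus multiply their effects, even though such learners cannot predict the solution itself at any polynomial rate in $N$.
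\end{abstract}

\section{Introduction}
In control and finance, a convex quadratic program (QP) is often solved again and again with new data, and each solve is allowed only a few iterations of a first-order method.
\citet{e2e} proposed to learn the starting point of Douglas-Rachford (DR) splitting from $N$ training problems, and to score it by the fixed-point residual left after $k$ iterations.
Their analysis aims at guarantees that improve in $N$ and $k$ together.
It concerns the difference between test and training loss, and it requires a linear convergence rate that is uniform over the family.
This leaves a more basic question unanswered:
\emph{how small can the test residual itself be made with $N$ training problems and $k$ iterations?}

Two estimates need no conditioning.
If the solutions are bounded, a cold start gives a residual of order $k^{-1/2}$.
If the vectors in the QP depend on $d$ parameters, the solution of the nearest training problem gives a residual of order $N^{-1/d}$.
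Taking the better of the two uses only one resource at a time.
The usual way to combine them is to show that the learner lands close to a solution and that the solver then reduces this error.
We show that the first step fails in general: for large QPs, the distance to a solution cannot be made to decay at any polynomial rate in $N$.
Nevertheless, when the constraint matrix is fixed, the two resources do combine, at the rate $N^{-1/d}k^{-1/4}$.

\paragraph{Contributions.}
We consider QPs with a common constraint matrix and uniformly bounded solutions, whose other data depend smoothly on $d\ge 2$ parameters.
\begin{itemize}
\item We propose a warm-start that combines training solutions so as to minimize a computable gap $G$.
We prove that the residual after $k$ iterations is at most $4\sqrt{G}\,(k+1)^{-1/4}$ (Theorem~\ref{thm:cert}).
\item We prove that $G$ is of order $N^{-2/d}$ on unseen problems, for every distribution.
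This gives a risk of order $\min\{N^{-1/d}k^{-1/4},k^{-1/2}\}$ with explicit constants (Theorem~\ref{thm:upper}).
The training problems need not be solved exactly, since $N^{2/d}$ iterations on each one suffice.
\item We prove that this rate is optimal, up to logarithmic factors, among learners that see $N$ solved problems and output warm-starts of norm at most $N$ (Theorem~\ref{thm:lower}).
In the hard families only the right-hand side varies, and it does so affinely.
\end{itemize}

\section{Related work}

\paragraph{Guarantees for learned warm-starts.}
\citet{l2ws} extend the framework of \citet{e2e} to averaged operators using PAC-Bayes bounds, and \citet{datadriven} derive data-driven certificates.
These results relate test performance to training performance, and they do not say how small the latter can be.
\citet{verify} bound the worst-case residual of a given family numerically.
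Our bounds are a priori, and they concern the test residual itself.

\paragraph{Trading memory for iterations.}
The closest work is that of \citet{pan1,pan2}.
They ask how many stored solutions are needed to reach a given objective accuracy with $k$ projected gradient steps on a fixed feasible set.
Their bounds are tight for strongly convex objectives, where the nearest neighbor is optimal.
Under a weaker growth condition their upper and lower exponents differ, and with no growth condition they leave the tight trade-off open.
We study a different solver and loss, so we do not settle their question as posed.
For DR splitting, we obtain matching exponents with no growth condition, and we allow the feasible set to move.
\citet{cheap} study amortized optimization with inexact labels.

\paragraph{Interpolating solutions.}
Convex combinations of stored solutions are standard in approximate multiparametric programming \citep{bemporad}, and approximate explicit control laws have served as warm-starts \citep{zeilinger}.
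Our gap is a parametric form of the accuracy certificates of \citet{nor}, and it is related to the transportation formula for enlargements of monotone operators \citep{bss}.
Our sampling argument combines the coordinates of \citet{minty} with a packing bound in the spirit of \citet{dudley}.

\paragraph{Convergence of splitting methods.}
DR splitting is firmly nonexpansive \citep{lions,eckstein}, so its residual is at most the initial distance to a fixed point divided by $\sqrt{k+1}$ \citep{davisyin}.
Anchoring improves this rate to $1/k$ \citep{lieder,kim,parkryu}.
We replace the initial distance, which cannot be learned, with a gap, which can.

\section{Learning framework}\label{sec:framework}

\paragraph{Problem formulation.}
We study the parametric QP
\begin{equation}\label{eq:qp}
\begin{array}{ll}
\mbox{minimize} & (1/2)x^TPx+c^Tx\\
\mbox{subject to} & Ax+s=b,\quad s\in\mathcal{K}
\end{array}
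\qquad\text{with parameter}\quad\theta=(\vect(P),c,b).
\end{equation}
Here $x\in\reals^n$, the matrix $P$ is symmetric positive semidefinite, and $\mathcal{K}=\{0\}^{m_1}\times\reals_+^{m_2}$ encodes equalities and inequalities.
The matrix $A$ and the cone $\mathcal{K}$ do not depend on $\theta$.
Vector norms are Euclidean and matrix norms are spectral.

\paragraph{Douglas-Rachford splitting.}
Following \citet{odonoghue} and \citet{e2e}, let
\[
M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix},\qquad q=(c,b),\qquad \mathcal{C}=\reals^{n+m_1}\times\reals_+^{m_2}.
\]
The DR operator and the loss are
\[
u_\theta(z)=(I+M)^{-1}(z-q),\qquad
\op(z)=z+\Pi_{\mathcal{C}}\bigl(2u_\theta(z)-z\bigr)-u_\theta(z),\qquad
\ell_\theta(z)=\|\op(z)-z\|.
\]
The fixed points of $\op$ are the vectors $z^\star=(x^\star,y^\star+s^\star)$, where $(x^\star,s^\star)$ solves~\eqref{eq:qp} with multiplier $y^\star$.
They satisfy $u_\theta(z^\star)=(x^\star,y^\star)$, and so $\|u_\theta(z^\star)\|\le\|z^\star\|$ because $y^\star\perp s^\star$.
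The maps $u_\theta$ and $2u_\theta-I$ are nonexpansive, and $\op$ is firmly nonexpansive.
It follows that the loss never increases along the iterates, and that
\begin{equation}\label{eq:cold}
\ell_\theta(\op^k(z))\le \dist_{\fix\op}(z)/\sqrt{k+1}.
\end{equation}

\paragraph{Learning task.}
A \emph{$(d,\Lambda)$-family} consists of $A$, $\mathcal{K}$, a Borel set $\Theta$ of parameters, and a measurable choice of fixed points $z^\star(\theta)\in\fix\op$, with two properties.
\begin{enumerate}
\item We have $\|z^\star(\theta)\|\le1$ for all $\theta\in\Theta$.
\item The set $\Theta$ lies in the image of the unit ball of $\reals^d$ under a map $\psi$ whose Jacobian $D\psi$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz.
\end{enumerate}
The constant $1$ is a normalization, since scaling $q$ and $z$ by a positive number scales $\op(z)$ by that number.
The solutions need not be unique or continuous in $\theta$.

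Let $\theta_1,\dots,\theta_N,\theta$ be drawn independently from a distribution $\mathcal{D}$ on $\Theta$.
A \emph{learner} is a measurable, possibly randomized, rule that maps the pairs $(\theta_i,z^\star(\theta_i))$ and the new parameter $\theta$ to a warm-start $\hat z$.
It is not given $A$, for otherwise it could solve the new problem itself.
Its \emph{risk} is
\[
R_{N,k}=\Expect\,\ell_\theta\bigl(\op^k(\hat z)\bigr),
\]
where the expectation includes the training set.

\paragraph{Our warm-start.}
For $u=(x,y)$, define the feature vector
\[
\phi(u)=\bigl((1/2)\vect(xx^T),\,x,\,y\bigr),
\qquad\text{so that}\qquad\ip{\theta}{\phi(u)}=(1/2)x^TPx+q^Tu.
\]
For each training problem we store $z_i=z^\star(\theta_i)$ and $g_i=\phi(u_{\theta_i}(z_i))$.
We regard the primal-dual solution $u_{\theta_i}(z_i)=(x^\star,y^\star)$ as part of a solved problem, so every learner, in the lower bound as well, receives it along with $z_i$.

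We also analyze a variant that needs no exact solutions.
It runs $\tau$ iterations on each training problem and stores
\begin{equation}\label{eq:inexact}
z_i=\frac1\tau\sum_{t=1}^{\tau}T_{\theta_i}^t(0),\qquad
g_i=\frac1\tau\sum_{t=0}^{\tau-1}\phi\bigl(u_{\theta_i}(T_{\theta_i}^t(0))\bigr).
\end{equation}
We write $\tau=\infty$ for exact solutions.
For weights $\lambda\ge0$ with $\sum_i\lambda_i=1$, define the \emph{gap}
\begin{equation}\label{eq:gap}
G(\theta,\lambda)=\sum_{i=1}^N\lambda_i\ip{\theta-\theta_i}{g_i}
+9\,\Bigl\|\theta-\sum_{i=1}^N\lambda_i\theta_i\Bigr\|+\frac8\tau .
\end{equation}
Let $G(\theta)$ be its minimum over $\lambda$.
Our warm-start is $\hat z=\sum_i\lambda_iz_i$, where $\lambda$ is the minimizer of least norm.
Computing it requires no knowledge of $\psi$, $d$, $\Lambda$, $\mathcal{D}$, or $k$.

If $\psi$ is affine, the differences $\theta-\theta_i$ lie in a $d$-dimensional subspace, onto which the $g_i$ can be projected offline.
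Minimizing~\eqref{eq:gap} is then a second-order cone program with $N$ weights and $O(Nd)$ data, whatever the size of the QP.

\section{Risk bounds}\label{sec:bounds}

We first show that the gap controls the whole convergence curve.
The result holds for any weights, so~\eqref{eq:gap} may be minimized inexactly.

\begin{theorem}\label{thm:cert}
Consider a $(d,\Lambda)$-family, any $\theta,\theta_1,\dots,\theta_N\in\Theta$, and any weights $\lambda$.
Let $\hat z=\sum_i\lambda_iz_i$ and $G=G(\theta,\lambda)$.
Then $G\ge0$ and, for all $k\ge0$,
\[
\ell_\theta\bigl(\op^k(\hat z)\bigr)\le\min\left\{\frac{4\sqrt G}{(k+1)^{1/4}},\ \frac{3}{(k+1)^{1/2}}\right\}.
\]
The anchored iterates $z^0=\hat z$, $z^{t+1}=\bigl(\hat z+(t+1)(2\op(z^t)-z^t)\bigr)/(t+2)$ satisfy $\ell_\theta(z^k)\le\sqrt{G/(k+1)}$.
\end{theorem}

Next we bound the gap on unseen problems.
It scales like the square of the nearest-neighbor distance $N^{-1/d}$.

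\begin{theorem}\label{thm:upper}
Consider a $(d,\Lambda)$-family with $d\ge2$ and any distribution $\mathcal{D}$ on $\Theta$.
With probability at least $1-\delta$ over the training set and $\theta$,
\[
G(\theta)\le150\,\Lambda\,(\delta N)^{-2/d}+8/\tau .
\]
For all $k\ge0$, our warm-start has risk
\[
R_{N,k}\le\min\left\{\frac{100\sqrt\Lambda\,N^{-1/d}+12\,\tau^{-1/2}}{(k+1)^{1/4}},\ \frac{3}{(k+1)^{1/2}}\right\}.
\]
\end{theorem}

If we may choose the training problems, a logarithmic factor in $N$ extends the guarantee to every parameter.

\begin{corollary}\label{cor:uniform}
Consider a $(d,\Lambda)$-family and $0<a\le\Lambda$.
There is a set of at most $\lceil2(150\Lambda/a)^{d/2}\rceil\,(1+d\log_2(25\Lambda/a))$ solved problems for which our warm-start satisfies
$\ell_\theta(\op^k(\hat z))\le4\sqrt{2a}\,(k+1)^{-1/4}$ for all $\theta\in\Theta$ and all $k\ge0$.
\end{corollary}

We now state the lower bound, which shows that both exponents in Theorem~\ref{thm:upper} are optimal.
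We have made no attempt to reduce the power of the logarithm.

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there is $c_d>0$ with the following property.
For all $N,k\ge1$, there are finitely many $(d,1)$-families, with a common set $\Theta$ and a common distribution $\mathcal{D}$, such that every learner with $\|\hat z\|\le N$ has risk
\[
R_{N,k}\ge\frac{c_d}{\log^{92}(2Nk)}\,\min\bigl\{N^{-1/d}k^{-1/4},\ k^{-1/2}\bigr\}
\]
on at least one of them.
In these families $\psi$ is affine, only $b$ varies, and $\|P\|,\|A\|\le3$.
\end{theorem}

The hard QPs contain both equalities and inequalities, and their size grows polynomially with $N$ and $k$.
With exact solutions our warm-start has norm at most $1$, so it is among the learners covered.

For fixed $d$ and $\Lambda=1$, the two theorems give the worst-case number of iterations needed to reach risk $\epsilon$.
Up to logarithmic factors, it is
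\[
\begin{cases}
\epsilon^{-2}&\text{if }N\le\epsilon^{-d/2},\\
\epsilon^{-4}N^{-4/d}&\text{if }\epsilon^{-d/2}\le N\le\epsilon^{-d},\\
1&\text{if }N\ge\epsilon^{-d}.
\end{cases}
\]
The two estimates in the introduction show no saving anywhere in the middle range.
Nor can the saving be explained by closeness to a solution.

\begin{corollary}\label{cor:dist}
For all $d\ge2$ and $N\ge1$, and every learner with $\|\hat z\|\le N$, there are a $(d,1)$-family and a distribution for which
$\Expect\,\dist_{\fix\op}(\hat z)\ge c_d'/\log^{92}(2N)$, where $c_d'>0$ depends only on $d$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $k=\lceil N^{4/d}\rceil$ and use~\eqref{eq:cold}.
\end{proof}

\section{Applications}
We indicate how the assumptions apply to the three examples of \citet{e2e}.
In each case we take a bounded parameter set on which the problems have uniformly bounded solutions.

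\paragraph{Oscillating masses.}
The initial state enters only $b$, and it does so affinely, so the upper bounds apply.
With $d=36$ the factor $N^{-1/d}$ decays slowly, and Theorem~\ref{thm:lower} shows that a faster rate must use more structure.
The certificate of Theorem~\ref{thm:cert} does not involve $d$ and can be evaluated on each instance.

\paragraph{Vehicle dynamics.}
The velocity enters $A$, so our results cover this example only at a fixed velocity.
We do not determine the rate for a varying constraint matrix.

\paragraph{Portfolio optimization.}
The expected returns enter $c$.
We also allow the covariance to vary, since it enters $P$.
If both are smooth functions of a few factors, then $d$ is the number of factors, and the learner need not know them.

\appendix
\section{Proofs of the upper bounds}

\subsection{Proof of Theorem \texorpdfstring{\ref{thm:cert}}{1}}
We begin with some identities for one DR step.
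Let $u=u_\theta(z)$, $w=Mu+q=z-u$, $\tilde u=\Pi_{\mathcal{C}}(2u-z)$, and $r=z-\op(z)$.
By the Moreau decomposition, $2u-z=\tilde u-\tilde s$ with $\tilde s\in\{0\}^n\times\mathcal{K}$ and $\tilde s\perp\tilde u$.
Therefore
\begin{equation}\label{eq:step}
r=u-\tilde u=w-\tilde s,\qquad \op(z)=\tilde u+w,\qquad z=\tilde u+\tilde s+2r.
\end{equation}
The first lemma compares steps taken on two different problems.

\begin{lemma}\label{lem:joint}
Let $(u,r)$ correspond to $(\theta,z)$ and $(u',r')$ to $(\theta',z')$. Then
\[
\ip{r-r'}{\op(z)-T_{\theta'}(z')}\ge\ip{\theta-\theta'}{\phi(u)-\phi(u')}.
\]
\end{lemma}
\begin{proof}
Write $\Delta$ for an unprimed quantity minus the primed one.
By~\eqref{eq:step}, the left side is
\[
\ip{\Delta w-\Delta\tilde s}{\Delta\tilde u}+\ip{\Delta u-\Delta\tilde u}{\Delta w}
=\ip{\Delta w}{\Delta u}-\ip{\Delta\tilde s}{\Delta\tilde u}.
\]
Complementarity gives $\ip{\Delta\tilde s}{\Delta\tilde u}\le0$.
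Since the problems share $A$, the terms containing it cancel, and $\ip{\Delta w}{\Delta u}=\ip{Px-P'x'}{\Delta x}+\ip{\Delta q}{\Delta u}$, where $u=(x,y)$.
Expanding shows that this equals
$\ip{\Delta\theta}{\phi(u)-\phi(u')}+(1/2)\Delta x^T(P+P')\Delta x$, and the last term is nonnegative.
\end{proof}

The second lemma is the source of the exponent $1/4$.
A small gap allows the iterates to travel only $O(\sqrt{Gj})$ in $j$ steps.
Long steps must therefore change direction often, and each change of direction shortens them.

\begin{lemma}\label{lem:quarter}
Let $T$ be firmly nonexpansive, $z^{t+1}=T(z^t)$, and $r^t=z^t-z^{t+1}$.
If $\ip{r^t}{z^{t+1}-z^0}\ge-G$ for all $t\ge0$, then $\|r^k\|^2\le16\,G/\sqrt{k+1}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Let $\rho_t=\|r^t\|$. The case $t=0$ of the hypothesis gives $\rho_0^2\le G$. Also,
\[
\|z^{t+1}-z^0\|^2=\|z^t-z^0\|^2-2\ip{r^t}{z^{t+1}-z^0}-\rho_t^2\le\|z^t-z^0\|^2+2G.
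\]
By nonexpansiveness, $\|z^{t+j}-z^t\|\le\|z^j-z^0\|\le\sqrt{2Gj}$ for all $t\ge0$ and $j\ge1$.

Firm nonexpansiveness at $z^t$ and $z^{t+1}$ gives $\|r^t-r^{t+1}\|^2\le\rho_t^2-\rho_{t+1}^2$.
By the Cauchy-Schwarz inequality, $\|r^t-r^{t+i}\|^2\le i(\rho_t^2-\rho_{t+j}^2)$ for $0\le i\le j$.
Now write $jr^t=(z^t-z^{t+j})+\sum_{i<j}(r^t-r^{t+i})$ and use $\sum_{i<j}\sqrt i\le(2/3)j^{3/2}$. This yields
\[
\rho_t\le\sqrt{2G/j}+(2/3)\sqrt{j(\rho_t^2-\rho_{t+j}^2)},
\qquad\text{so}\qquad
\rho_t^2\le4G/j+j(\rho_t^2-\rho_{t+j}^2).
\]
Rearranging,
\begin{equation}\label{eq:rec}
\rho_{t+j}^2-4G/j\le(1-1/j)\,(\rho_t^2-4G/j).
\end{equation}

Let $t_i=(8/3)(4^i-1)$. We claim that $\rho_{t_i}^2\le4.8\,G/2^i$, which holds for $i=0$.
For $i\ge1$, set $j=2^i$, so that $t_i-t_{i-1}=2j^2$.
Applying~\eqref{eq:rec} $2j$ times and using the claim for $i-1$, we obtain
$\rho_{t_i}^2\le(4+5.6\,e^{-2})G/j\le4.8\,G/j$.
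Finally, choose $i$ with $t_i\le k<t_{i+1}$.
Then $k+1\le(32/3)4^i$, and so $\rho_k^2\le4.8\sqrt{32/3}\,G/\sqrt{k+1}\le16\,G/\sqrt{k+1}$.
\end{proof}

We now prove the theorem.
The offline iterates in~\eqref{eq:inexact} stay within distance $1$ of $z^\star(\theta_i)$, so they and their images under $u_{\theta_i}$ have norm at most $2$.
Since $\|\phi(u)\|^2\le\|u\|^2+\|u\|^4/4$, for both finite and infinite $\tau$ we have
\begin{equation}\label{eq:norms}
\|z_i\|\le2,\qquad\|g_i\|\le3,\qquad\|\hat z-z^\star(\theta)\|\le3 .
\end{equation}
The bound $3/\sqrt{k+1}$ follows from~\eqref{eq:cold}.

Let $z$ satisfy $\|z-z^\star(\theta)\|\le3$, and set $z^+=\op(z)$, $r=z-z^+$, and $u=u_\theta(z)$.
Then $\|z^+\|\le4$, $\|u\|\le4$, and $\|\phi(u)\|\le9$. We claim that
\begin{equation}\label{eq:single}
\ip{r}{z^+-z_i}\ge\ip{\theta-\theta_i}{\phi(u)-g_i}-8/\tau .
\end{equation}
For $\tau=\infty$ this is Lemma~\ref{lem:joint} with $z'=z_i$.
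For finite $\tau$, let $v^t=T_{\theta_i}^t(0)$. Lemma~\ref{lem:joint} with $z'=v^t$ gives
\[
\ip{r}{z^+-v^{t+1}}\ge\ip{\theta-\theta_i}{\phi(u)-\phi(u_{\theta_i}(v^t))}+\ip{v^t-v^{t+1}}{z^+-v^{t+1}}.
\]
The last term is at least $(\|z^+-v^{t+1}\|^2-\|z^+-v^t\|^2)/2$, so its sum over $t<\tau$ is at least $-\|z^+\|^2/2\ge-8$.
Averaging over $t$ proves~\eqref{eq:single}.
Combining~\eqref{eq:single} with the weights $\lambda_i$, we conclude that
\begin{equation}\label{eq:minty}
\ip{z-\op(z)}{\op(z)-\hat z}\ge-G\qquad\text{whenever }\|z-z^\star(\theta)\|\le3 .
\end{equation}
Taking $z=z^\star(\theta)$ shows that $G\ge0$.
The DR iterates from $\hat z$ stay in this ball, so Lemma~\ref{lem:quarter} gives the remaining DR bound.

The anchored iterates also stay in the ball, because $2\op-I$ is nonexpansive.
We use the standard potential for anchoring \citep[see][]{parkryu}.
Let $r^t=z^t-\op(z^t)$, $\bar z^t=z^t-\hat z$, and $E_t=(t+1)\bigl(t\|r^t\|^2+\ip{r^t}{\bar z^t}\bigr)$.
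The update gives
\[
z^{t+1}-z^t=-\frac{\bar z^{t+1}}{t+1}-2r^t=-\frac{\bar z^t+2(t+1)r^t}{t+2}.
\]
Pairing the first expression with $r^{t+1}$ and the second with $r^t$, and using firm nonexpansiveness,
\[
\frac{E_{t+1}-E_t}{(t+1)(t+2)}=\|r^{t+1}-r^t\|^2-\ip{r^{t+1}-r^t}{z^{t+1}-z^t}\le0 .
\]
Thus $E_k\le E_0=0$, that is, $(k+1)\|r^k\|^2\le-\ip{r^k}{\op(z^k)-\hat z}$.
By~\eqref{eq:minty} the right side is at most $G$. \qed

\subsection{Proof of Theorem \texorpdfstring{\ref{thm:upper}}{2}}
Let $\Gamma(\theta)=G(\theta)-8/\tau$.
Writing the norm in~\eqref{eq:gap} as a maximum and applying the minimax theorem,
\begin{equation}\label{eq:dual}
\Gamma(\theta)=\max_{\|w\|\le9}\ \min_{1\le i\le N}\ \ip{\theta-\theta_i}{g_i-w}.
\end{equation}
The next lemma says that, in any list of problems, only a few are poorly served by the others.

\begin{lemma}\label{lem:loo}
Let $\theta_1,\dots,\theta_{N+1}\in\Theta$ and $\|g_i\|\le3$, and set
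$\Gamma_j=\max_{\|w\|\le9}\min_{i\ne j}\ip{\theta_j-\theta_i}{g_i-w}$.
For every $a>0$, at most $(150\Lambda/a)^{d/2}$ indices $j$ have $\Gamma_j>a$.
\end{lemma}
\begin{proof}
Let $J$ be the set of these indices. Since $\Gamma_j\le24\Lambda$, we may assume that $a<24\Lambda$.
For $j\in J$, let $w_j$ be a maximizer and let $v_j=g_j+w_j$, so that $\|v_j\|\le12$.
For distinct $i,j\in J$, add the inequalities $\ip{\theta_j-\theta_i}{g_i-w_j}>a$ and $\ip{\theta_i-\theta_j}{g_j-w_i}>a$. The result is
\[
2a<\ip{\theta_j-\theta_i}{v_i}+\ip{\theta_i-\theta_j}{v_j}.
\]
Write $\theta_j=\psi(\xi_j)$ with $\|\xi_j\|\le1$, and let $\eta_j=\xi_j-D\psi(\xi_j)^Tv_j/(12\Lambda)$.
Taylor's theorem bounds the first term by $\ip{\xi_j-\xi_i}{D\psi(\xi_i)^Tv_i}+6\Lambda\|\xi_i-\xi_j\|^2$, and the second term symmetrically. Hence
\[
2a<12\Lambda\ip{\xi_i-\xi_j}{\eta_i-\eta_j}\le3\Lambda\,\|(\xi_i+\eta_i)-(\xi_j+\eta_j)\|^2 .
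\]
The points $\xi_j+\eta_j$ lie in the ball of radius $3$ in $\reals^d$, and they are more than $\sigma=\sqrt{2a/(3\Lambda)}<4$ apart.
Comparing volumes gives $|J|\le(1+6/\sigma)^d\le(10/\sigma)^d=(150\Lambda/a)^{d/2}$.
\end{proof}

Set $\theta_{N+1}=\theta$, and define $g_{N+1}$ by the same rule as the other $g_i$.
The variables $\Gamma_1,\dots,\Gamma_{N+1}$ are identically distributed, and $\Gamma_{N+1}=\Gamma(\theta)$ by~\eqref{eq:dual}. Therefore
\begin{equation}\label{eq:tail}
\Prob\bigl(\Gamma(\theta)>a\bigr)\le(150\Lambda/a)^{d/2}/(N+1),
\end{equation}
which proves the first claim.
With $s_0=\sqrt{150\Lambda}\,N^{-1/d}$ and $d\ge2$, it also gives
\[
\Expect\sqrt{\max\{\Gamma(\theta),0\}}\le s_0+\int_{s_0}^\infty(s_0/s)^d\,ds\le2s_0 .
\]
Thus $4\,\Expect\sqrt{G(\theta)}\le8s_0+4\sqrt{8/\tau}\le100\sqrt\Lambda\,N^{-1/d}+12\,\tau^{-1/2}$, and Theorem~\ref{thm:cert} completes the proof. \qed

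\subsection{Proof of Corollary \texorpdfstring{\ref{cor:uniform}}{3}}
The image of a maximal $a/(12\Lambda)$-separated subset of $\psi^{-1}(\Theta)$ is an $(a/12)$-net of $\Theta$ with at most $(25\Lambda/a)^d$ points.
Call a net point covered if its gap is at most $a$.
Adding training problems never increases the gap.
Apply~\eqref{eq:tail} to the uniform distribution on the uncovered points.
It shows that some $\lceil2(150\Lambda/a)^{d/2}\rceil$ problems cover at least half of them.
After at most $1+d\log_2(25\Lambda/a)$ such rounds, the whole net is covered.
By~\eqref{eq:norms} and~\eqref{eq:dual}, the gap is $12$-Lipschitz in $\theta$.
It is therefore at most $2a$ on $\Theta$, and Theorem~\ref{thm:cert} applies. \qed

\section{Proof of the lower bound}

A warm-start may place the iterates anywhere, so we must control DR splitting far from the solution.
We first build a small QP whose solution oscillates rapidly in a scalar parameter, and on which DR converges quickly from every point.
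We then attach a chain of equalities that copies this solution and in which errors decay slowly.
Finally, we take many such blocks and hide the signs of the copies.
The folding constraints resemble those of \citet{bental} and the sawtooth networks of \citet{telgarsky}, and the chain resembles the worst-case quadratic of \citet{nesterov}.

Throughout, $C$ denotes absolute constants, and $L$ is an integer above a sufficiently large threshold that depends only on $d$.
We set $\gamma=L^{-30}$ and $K=L^{32}$.

\subsection{A folding problem}
For $a\in[0,2^L]$, consider the following QP in $x_0,\dots,x_{L-1}$, where $x_L$ stands for $a$:
\begin{equation}\label{eq:fold}
\begin{array}{ll}
\mbox{minimize}&\sum_{l=0}^{L-1}\bigl(x_l^2/2+(l+1)2^lx_l\bigr)\\[2pt]
\mbox{subject to}&\pm(x_{l+1}-2^l)\le x_l,\quad l=0,\dots,L-1.
\end{array}
\end{equation}
Here $P=I$ and $\|A\|\le2$, and $a$ appears only in two entries of $b$.
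With multipliers $y_l^\pm$ and the convention $y_{-1}^\pm=0$, stationarity reads
\begin{equation}\label{eq:stat}
y_l^++y_l^-=x_l+(l+1)2^l+y_{l-1}^+-y_{l-1}^- .
\end{equation}
Let $x_l^\star=|x_{l+1}^\star-2^l|$.
By downward induction, $x_l^\star\in[0,2^l]$ is the distance from $a$ to the odd multiples of $2^l$.
At each level, call one tight constraint \emph{active}, choosing the sign $+$ in a tie.
The other constraint is \emph{inactive} and has slack $2x_l^\star$.

Set the inactive multipliers to zero and solve~\eqref{eq:stat} for the active ones.
By upward induction, the active multiplier at level $l$ lies in $[2^l,(l+1)2^{l+1}]$.
Hence $(x^\star,y^\star,s^\star)$ is optimal.
The DR operator $F$ of~\eqref{eq:fold} thus has the fixed point $v^\star=(x^\star,y^\star+s^\star)$, with $\|v^\star\|\le CL2^L$.

Call $a$ \emph{typical} if $x_l^\star\ge2^l/L^4$ for all $l<L$.
Let $f$ be the unit vector of the coordinate $x_0$.

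\begin{lemma}\label{lem:fold}
Let $a$ be typical.
\begin{enumerate}
\item[(i)] For all $v$, we have $\|F(v)-v^\star\|\le(1-\gamma)\|v-v^\star\|$.
\item[(ii)] There is a vector $\pi\perp f$ with $\|\pi\|=\sqrt L$ such that $f^T(F(v)-v^\star)=\pi^T(F(v)-v)$ whenever $\|v-v^\star\|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply~\eqref{eq:step} at $v$, and write $\tilde u=(x,y)$, $\tilde s=(0,s)$, and $\rho=\|r\|$.
Then $y,s\ge0$, $y\perp s$, $v=(x,y+s)+2r$, and $M\tilde u+q-\tilde s=(I-M)r$.
Let $\Delta$ denote the difference from the optimal point.
Subtracting the optimality conditions, we get
\begin{equation}\label{eq:pert}
\|\Delta x+A^T\Delta y\|\le4\rho,\qquad\|A\Delta x+\Delta s\|\le4\rho .
\end{equation}
Let $X=\|\Delta x\|+\rho$, so that $\|\Delta s\|\le4X$.
Since $\ip{\Delta s}{\Delta y}\le0$, the inequalities~\eqref{eq:pert} imply
\begin{equation}\label{eq:dx}
\|\Delta x\|^2\le4\rho\,(\|\Delta x\|+\|\Delta y\|).
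\end{equation}

We next bound $\Delta y$.
The pair $(x,y)$ satisfies each equation in~\eqref{eq:stat} up to $4\rho$, and summing over the levels gives $y_l^++y_l^-\le CL(2^l+X)$.
Suppose that the inactive entry of $y$ at level $l$ is positive.
Then the same entry of $s$ vanishes, so $2x_l^\star\le\|\Delta s\|\le4X$, and typicality gives $2^l\le2L^4X$.
Hence every inactive entry of $y$ is at most $CL^5X$.

By the first inequality in~\eqref{eq:pert}, the absolute value of the active entry of $\Delta y$ then grows by at most $CL^5X$ per level.
Therefore $\|\Delta y\|\le CL^7X$.
Substituting in~\eqref{eq:dx} gives $X^2\le CL^7\rho X$.
Consequently $X\le CL^7\rho$ and $\|v-v^\star\|\le CL^{14}\rho$.
The claim now follows from $\|F(v)-v^\star\|^2\le\|v-v^\star\|^2-\rho^2$.

(ii) Write $u(v)$ for the result of the linear solve.
The active entries of $2u(v^\star)-v^\star$ are the active multipliers, which are at least $1$.
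By nonexpansiveness, the same entries of $2u(v)-v$ are nonnegative.
Thus $F(v)$ agrees with $u(v)$ in the primal and the active coordinates.
Let $x$ now be the primal part of $F(v)$.
Since $u(v)-v=-(Mu(v)+q)$, the active entry of $F(v)-v$ at level $l$ is that of $Ax-b$.
It equals $\pm\Delta x_{l+1}-\Delta x_l$, where $\Delta x_L=0$.
Solving this triangular system expresses $\Delta x_0$ as a sum of these $L$ entries, with signs that do not depend on $v$.
\end{proof}

\subsection{A slow chain}
Fix an integer $k\ge K$ and a number $\bar x\in[0,1]$, and let
\[
\omega=\frac1{3\sqrt k},\qquad\kappa=\frac{\sqrt{\gamma\omega/2}}{K},\qquad B=\frac\kappa\omega,\qquad\mu=\frac{2\kappa}\gamma .
\]
These choices give
\begin{equation}\label{eq:params}
\mu\kappa=\omega/K^2\le\gamma/4,\qquad\mu B=1/K^2,\qquad2\omega^2\le\gamma/4,\qquad(1+2\omega^2)^k\le2 .
\end{equation}
A \emph{block} is problem~\eqref{eq:fold} with additional variables $w_1,\dots,w_K$, which have no cost, and the equalities
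\[
\omega w_1-\kappa x_0=-\kappa\bar x,\qquad\omega(w_i-w_{i-1})=0,\quad i=2,\dots,K.
\]
Let $\nu$ be their multipliers, and write the DR variable as $z=(v,h)$ with $h=(w,\nu)$.
A fixed point $z^\star$ is given by $v^\star$, $w_i^\star=B(x_0^\star-\bar x)$, and $\nu^\star=0$.
Its norm is at most $CL2^L+\sqrt KB\le CL2^L+k^{1/4}$.

\begin{lemma}\label{lem:block}
Let $a$ be typical, and let $z^t$ be the DR iterates of the block.
If $\|z^0-z^\star\|\le\exp(L^2/4)$ and $|w_K^0-w_K^\star|\ge B/(8L)$, then $\|z^{k+1}-z^k\|\ge L^{-81}k^{-1/4}$.
\end{lemma}
\begin{proof}
The diagonal block of $M$ acting on $h$ is
\[
\Omega=\omega\begin{bmatrix}0&D^T\\-D&0\end{bmatrix},
\]
where $D$ has entries $1$ on the diagonal and $-1$ just below it.
The matrix $\Omega$ is skew-symmetric with singular values in $[\omega/K,2\omega]$, so $\|I+\Omega\|\le1+2\omega^2$.
It couples only neighbors on the path $\nu_1,w_1,\nu_2,w_2,\dots,\nu_K,w_K$.

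Let $e$ be the unit vector of $\nu_1$, and let $V_t=v^t-v^\star$ and $H_t=h^t-h^\star$.
In the unconstrained coordinates, which include $h$ and $x_0$, the next iterate equals the result of the linear solve.
The iteration is therefore
\begin{equation}\label{eq:dyn}
H_t=(I+\Omega)H_{t+1}+\kappa\,e\,f^TV_{t+1},\qquad
v^{t+1}=F\bigl(v^t+\kappa\,f\,e^TH_{t+1}\bigr).
\end{equation}
Let $\alpha_t=\|V_t\|$ and $\beta_t=\|H_t\|$. By~\eqref{eq:dyn} and Lemma~\ref{lem:fold}(i),
\begin{equation}\label{eq:ab}
\beta_t\le(1+2\omega^2)\beta_{t+1}+\kappa\alpha_{t+1},\qquad
\alpha_{t+1}\le(1-\gamma)\alpha_t+\kappa\beta_{t+1}.
\end{equation}

\emph{Step 1: the folding problem settles by time $K$.}
Let $\chi_t=\alpha_t-\mu\beta_t$. From~\eqref{eq:ab},
\[
\alpha_{t+1}\le(1-\gamma)\chi_t+\bigl((1-\gamma)(1+2\omega^2)+\gamma/2\bigr)\mu\beta_{t+1}+\mu\kappa\,\alpha_{t+1}.
\]
By~\eqref{eq:params}, this implies $(1-\gamma/4)\chi_{t+1}\le(1-\gamma)\chi_t$, and hence $\chi_t\le\exp(-\gamma t/2)\,\alpha_0$.
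For $t\ge K$ this bound is at most $\exp(-L^2/4)\le\mu B$. Therefore
\begin{equation}\label{eq:cone}
\alpha_t\le\mu(\beta_t+B)\qquad\text{for all }t\ge K.
\end{equation}

\emph{Step 2: the error in the chain survives until time $K$.}
Unrolling~\eqref{eq:dyn} gives
\[
H_0=(I+\Omega)^KH_K+\kappa\sum_{t=0}^{K-1}(I+\Omega)^te\,f^TV_{t+1}.
\]
The sum has no $w_K$ component, because $w_K$ is at distance $2K-1$ from $\nu_1$ on the path.
Hence $B/(8L)\le2\beta_K$, that is, $\beta_K\ge\eta$ with $\eta=B/(16L)$.

\emph{Step 3: it survives until time $k+1$.}
We show that $\beta_{k+1}\ge\eta/4$.
Let $t_0$ be the last time in $[K,k+1]$ with $\beta_{t_0}\ge\eta$. We may assume that $t_0\le k$.
For $t_0<t\le k+1$ we have $\beta_t<\eta$, and so $\alpha_t\le2\mu B$ by~\eqref{eq:cone}.
By~\eqref{eq:ab}, $\beta_{t_0}\le2\eta+2\kappa\mu B\le B$, so $\alpha_{t_0}\le2\mu B$ as well.

For $t_0\le t\le k$, the argument of $F$ in~\eqref{eq:dyn} is thus within $2\mu B+\kappa B\le3/K^2$ of $v^\star$.
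Lemma~\ref{lem:fold}(ii) gives $f^TV_{t+1}=\pi^T(V_{t+1}-V_t)$.
The corrected error $\tilde H_t=H_t+\kappa\,e\,\pi^TV_t$ therefore satisfies
\[
\tilde H_t=(I+\Omega)\tilde H_{t+1}-\kappa\,\Omega e\,\pi^TV_{t+1}.
\]
For $t_0\le t\le k+1$ we have $\kappa|\pi^TV_t|\le2\sqrt L\,\mu\kappa B\le\omega B/K$.
Hence $\|\tilde H_t\|\le(1+2\omega^2)\|\tilde H_{t+1}\|+2\omega^2B/K$ for $t_0\le t\le k$.
Iterating at most $k$ times gives $\|\tilde H_{t_0}\|\le2\|\tilde H_{k+1}\|+B/K$.
It follows that $\eta\le2\beta_{k+1}+4B/K$, and so $\beta_{k+1}\ge\eta/4$.

\emph{Step 4: the residual.}
By~\eqref{eq:dyn} and~\eqref{eq:cone},
\[
\|z^{k+1}-z^k\|\ge\|\Omega H_{k+1}\|-\kappa\alpha_{k+1}
\ge\frac\omega K\Bigl(\beta_{k+1}-\frac{\beta_{k+1}+B}K\Bigr)
\ge\frac{\omega\eta}{8K}=\frac{\kappa}{128\,LK}.
\]
Since $\kappa=L^{-47}k^{-1/4}/\sqrt6$, this is at least $L^{-81}k^{-1/4}$.
\end{proof}

\subsection{Proof of Theorem \texorpdfstring{\ref{thm:lower}}{4}}
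We use the following case of a result of \citet[Thm.~3]{gmpt}.
Every orthonormal system of $m$ functions on a probability space, with $m$ large and all functions bounded by $4$, has a subsystem of size at least $m/2$ on whose span
\begin{equation}\label{eq:gmpt}
\|\cdot\|_{L_2}\le C\sqrt{\log m}\,(\log\log m)^{5/2}\,\|\cdot\|_{L_1}.
\end{equation}

\paragraph{The blocks.}
Let $p$ be the smallest prime that exceeds $(4N)^{1/d}$, $k^{1/4}$, and a large constant depending on $d$.
Let $L$ be the smallest integer with $2^{L-2}\ge2dp$.
We build the blocks with $k'=\max\{k,K\}$ in place of $k$.
Since residuals do not increase, it suffices to bound the residual after $k'$ iterations.

Let $\mathcal{I}$ be the set of integer vectors $\iota=(\iota_0,\dots,\iota_d)$ with $0\le\iota_0<2^{L-2}p$ and $0\le\iota_i<p$ for $i\ge1$.
For $\xi$ in the unit ball of $\reals^d$, take the direct sum over $\iota\in\mathcal{I}$ of the blocks with
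\[
a_\iota(\xi)=2^{L-2}+2\iota_0/p+2\sqrt d\,\textstyle\sum_{i=1}^d\iota_i\xi_i\ \in\ [0,2^L].
\]
Then multiply $q$ by $\sigma=1/(L^22^L\sqrt{|\mathcal{I}|})$.
Before scaling, each block has a fixed point of norm at most $L^22^L$.
After scaling, the direct sum therefore has one of norm at most $1$.
The map from $\xi$ to the problem data is affine and changes only $b$, and its Jacobian has norm at most $\sigma\sqrt{2|\mathcal{I}|}\cdot2dp\le1$.
We have built a $(d,1)$-family with $\|P\|,\|A\|\le3$.

\paragraph{The distribution.}
For $j\in\{0,\dots,p-1\}^d$, let $\xi^j=j/(p\sqrt d)$.
At $\xi^j$, block $\iota$ has $x_0^\star=|2o/p-1|$, where $o\in\{0,\dots,p-1\}$ is the residue of $\iota_0+\sum_i\iota_ij_i$ modulo $p$.
Choose $\bar x$ to be the mean of these $p$ possible values, and set $\Phi_j(\iota)=x_0^\star-\bar x$.

Give $\mathcal{I}$ the uniform measure.
The residues for two different $j$ are independent and uniform, so the functions $\Phi_j$ are orthogonal.
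They are bounded by $1$.
Their common squared $L_2$ norm tends to $1/12$ as $p$ grows, so $\|\Phi_j\|_{L_2}\ge1/4$.
Since $\log p^d\le dL$, inequality~\eqref{eq:gmpt} provides a set $\mathcal{S}$ of at least $p^d/2\ge2N$ indices such that
\begin{equation}\label{eq:kashin}
\|E\|_{L_2}\le L\,\|E\|_{L_1}\qquad\text{for all }E\in\operatorname{span}\{\Phi_j\mid j\in\mathcal{S}\}.
\end{equation}
Let $\mathcal{D}$ be uniform on the problems given by $\xi^j$, $j\in\mathcal{S}$.

For each $j$, few blocks are atypical.
Indeed, as $\iota_0$ varies, $a_\iota(\xi^j)$ takes $2^{L-2}p$ values spaced $2/p$ apart.
Typicality fails at level $l$ on $2^{L-1-l}$ intervals of length $2^{l+1}/L^4$, and each of them contains at most $p2^l/L^4+1$ of these values.
Summing over $l$, the atypical fraction is at most $2/L^3+4/p\le1/(8L^2)$.

\paragraph{The hidden signs.}
Let $\zeta$ consist of signs $\zeta_j$ for $j\in\mathcal{S}$ and one more sign $\zeta_\perp$.
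Let $Q_\zeta$ be the orthogonal involution of $\reals^{\mathcal{I}}$ that multiplies $\Phi_j$ by $\zeta_j$ for $j\in\mathcal{S}$, and multiplies the orthogonal complement of these functions by $\zeta_\perp$.
Collect the variables $w_i$ of all blocks into a vector $w_i\in\reals^{\mathcal{I}}$.
Family $\zeta$ is obtained by substituting $Q_\zeta w_i$ for $w_i$, for every $i$.

The $w_i$ have no cost, so this substitution changes only $A$.
It conjugates the DR operator by an orthogonal map, and we transform the fixed points by the same map.
The solution of problem $j$ then has $w_i=\sigma B\zeta_j\Phi_j$.
Its other primal entries, its multipliers, and its slacks do not depend on $\zeta$.

\paragraph{The risk.}
Draw $\zeta$ uniformly.
Condition on the training indices, the test index $j$, and the randomness of the learner.
Suppose that $j$ is not a training index, which has probability at least $1/2$.
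Let $\zeta'$ agree with $\zeta$ on the training indices and be opposite to it elsewhere, including at $\zeta_\perp$.
The learner receives the same input in families $\zeta$ and $\zeta'$, so it returns the same $\hat z$.

Let $\sigma W$ be the $w_K$ part of $\hat z$.
In the original, unscaled coordinates, the two runs start from
\[
Q_\zeta W=W_\parallel+W_\perp\qquad\text{and}\qquad Q_{\zeta'}W=W_\parallel-W_\perp,
\]
where $W_\parallel$ lies in the span of the $\Phi_i$ with $i$ a training index.
Their initial errors in $w_K$ are $E\pm W_\perp$, where $E=W_\parallel-B\Phi_j$.
By orthogonality, $\|E\|_{L_2}\ge B/4$.
By~\eqref{eq:kashin} and the Paley-Zygmund inequality,
\[
|E(\iota)|\ge\|E\|_{L_1}/2\ge B/(8L)
\]
on at least a fraction $1/(4L^2)$ of the blocks.
At least a fraction $1/(8L^2)$ of the blocks satisfy this inequality and are typical.
On each of them, one of the two errors $E(\iota)\pm W_\perp(\iota)$ has absolute value at least $B/(8L)$.
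Hence, in one of the two families, at least $|\mathcal{I}|/(16L^2)$ typical blocks start with such an error.

Every unscaled block starts within $(N+1)/\sigma\le2^{CdL}\le\exp(L^2/4)$ of its fixed point, so Lemma~\ref{lem:block} applies to these blocks.
Squared residuals add over the blocks, and $k'\le Kk$.
The residual in that family is therefore at least
\[
\sigma\sqrt{\frac{|\mathcal{I}|}{16L^2}}\;L^{-81}(k')^{-1/4}\ \ge\ \frac{k^{-1/4}}{4\,L^{92}\,2^L}.
\]
The map $\zeta\mapsto\zeta'$ is an involution that preserves the uniform distribution.
The risk averaged over $\zeta$ is thus at least one quarter of this quantity, and the same holds for some fixed $\zeta$.
Finally, $2^L\le C_d\max\{N^{1/d},k^{1/4}\}$ and $L\le C_d\log(2Nk)$ for a constant $C_d$ depending only on $d$. \qed

\end{document}
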